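# A Sharp Curvature Threshold for Solving Multimarket Nash–Cournot Equilibrium Problems, with an Application to Trading Post Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equilibrium problems of multimarket Nash–Cournot models with convex costs, capacities, and smooth decreasing prices $P$ that have concave revenue and may be firm-specific. Their bifunctions need not be pseudomonotone. We show that their difficulty is governed by the curvature $-SP''(S)/P'(S)$, and that the critical value is $3/2$. If all curvatures are at most $3/2$, the equilibrium is unique and a method without stepsizes converges to it, linearly if the bound is below $3/2$. For efficiently computable data, a two-step proximal map combined with a recent fixed point algorithm finds it in time polynomial in the input size and the number of correct digits. If a price function $Q$ has curvature above $3/2$ at even one point, uniqueness can fail and finding an equilibrium to a fixed accuracy is PPAD-hard. This holds for firm-specific prices $\phi+\psi Q$, and also for common prices each of which is concave or equal to $Q$ plus a constant. The same technique proves PPAD-hardness for trading post games with linear utilities, in which players bid on the goods they value.

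**Keywords:** equilibrium problems; Nash–Cournot models; proximal methods; linear convergence; polynomial complexity; PPAD-hardness

## 1. Introduction

For a closed convex set $K$ and a bifunction $f$ that vanishes on the diagonal, the equilibrium problem of Blum and Oettli [1] reads:

$$\text{Find } x^*\in K \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in K. \tag{1}$$

A game with profits $\pi_i$ takes this form through the Nikaido–Isoda bifunction [2]

$$f(x,y)=\sum_i\big[\pi_i(x)-\pi_i(y_i,x_{-i})\big].$$

Tran et al. [3] and Lyashko and Semenov [4] solve (1) through a sequence of convex programs. Rehman et al. [5] added inertia and stepsize rules that need no Lipschitz-type constants. They tested their methods on Nash–Cournot models, one of which gives each firm its own price $\phi_i-\psi_iS$, where $S$ is the total supply. These convergence theories rest on pseudomonotonicity, which can fail as soon as two slopes $\psi_i$ differ (Remark 1). This raises a more basic question: which Nash–Cournot models can be solved efficiently by any method?

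We consider firms that sell in several markets, linked by production costs and capacities [6]. The relevant quantity is the *curvature* of a price function,

$$\rho_P(S)=-\frac{SP''(S)}{P'(S)}.$$

The price is concave when $\rho_P\le0$, outputs are strategic substitutes when $\rho_P\le1$, and the revenue $SP(S)$ is concave when $\rho_P\le2$. The last condition is the classical assumption of Murphy, Sherali and Soyster [7].

Abolhassani et al. [8] gave polynomial algorithms for affine common prices and for monotone marginal revenues. Harks and Timmermans obtained a polynomial algorithm for firm-specific affine prices [9] and a pseudo-polynomial one for concave prices [10], both with quadratic costs. For the related routing games on parallel links, the algorithms of Bhaskar and Lolakapuri [11] are exponential in the number of players or of links. Recently, Hajiaghayi and Mahdavi [12] studied complexity thresholds for network Cournot competition and gave a high-precision algorithm for a nonlinear model with polynomial costs of total production. Harks [13] studied uniqueness and scaling for polymatroid games with convex latencies, which correspond to concave prices. Klimm and Warode [14] proved PPAD-completeness for routing on general networks with player-specific affine costs.

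This paper locates the boundary of tractability within the range $\rho_P\le2$. It lies at $3/2$, strictly beyond both concavity and strategic substitutability.

1. If all curvatures are at most $3/2$, the equilibrium is unique and a method without stepsizes converges to it (Theorem 1). For efficiently computable data, it can be found in polynomial time (Theorem 2, which uses the fixed point algorithm of [15]).
2. Let $Q$ be any price function with concave revenue whose curvature exceeds $3/2$ somewhere. Then uniqueness can fail, and the problem is PPAD-hard at a fixed accuracy, even without costs and with at most two markets per firm. It suffices to allow the firm-specific prices $\phi+\psi Q$. It also suffices to allow common prices that are concave or equal to $Q$ plus a constant (Theorem 3).
3. Trading post games with linear utilities, with bids placed on valued goods, are PPAD-hard (Theorem 4).

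To explain the threshold, suppose that a firm supplies almost all of a market of curvature $\rho$. If a rival adds one small unit there, the firm adds $(\rho-1)/(2-\rho)$ units, which it may have to withdraw from its other markets. For $\rho\le3/2$, a disturbance cannot grow as it travels through the network. For $\rho>3/2$ it can be amplified, and the network can simulate a circuit.

Bounding reaction slopes by one is the classical contraction approach to oligopoly [16]. We also use the share argument for a single market [17], the parametrization by marginal costs [11], and Gauss–Seidel ideas from network flow problems [18]. The reductions start from the Pure-Circuit problem [19]. To our knowledge, the identification of $3/2$ as the exact threshold for networks is new.

Section 2 fixes the model and states the two results that we import. Sections 3 and 4 analyze the two algorithms. Section 5 proves hardness, Section 6 gives applications, and Section 7 concludes.

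## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $\|\cdot\|$ always denotes the $\ell_1$ norm.

**Definition 1.** A *price function* is a $C^2$ function $P:[0,\infty)\to\mathbb R$ with $P'<0$ and $\rho_P\le2$.

**Definition 2.** A *Nash–Cournot model* has $n$ firms and $m$ markets. Firm $i$ has access to a set $J_i$ of markets and chooses $x_i$ in the nonempty set

$$K_i=\Big\{(x_{ij})_{j\in J_i}:\ l_{ij}\le x_{ij}\le u_{ij},\ \ \sum_jx_{ij}\le B_i\Big\},$$

where $0\le l_{ij}\le u_{ij}<\infty$. With $S_j=\sum_ix_{ij}$, its profit is

$$\pi_i(x)=\sum_{j\in J_i}\big[x_{ij}P_{ij}(S_j)-t_{ij}(x_{ij})\big]-c_i\Big(\sum_{j\in J_i}x_{ij}\Big).$$

The $P_{ij}$ are price functions, and $t_{ij},c_i:\mathbb R\to\mathbb R$ are convex and Lipschitz. Prices are *common* if $P_{ij}$ does not depend on $i$. A point of $K=\prod_iK_i$ is an *$\varepsilon$-equilibrium* if no firm can gain more than $\varepsilon$ by deviating.

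A firm that sells $x$ in a market with total supply $S$ has *marginal revenue* $P(S)+xP'(S)$. Since $\rho_P\le2$, this is nonincreasing in the firm's own quantity. Hence $\pi_i$ is concave in $x_i$, and an equilibrium exists.

**Remark 1.** Take one market, zero costs, prices $\phi_i-\psi_iS$ and an interior equilibrium $x^*$. Direct expansion gives

$$f(x^*+v,x^*)=-\Big(\sum_i\psi_iv_i\Big)\Big(\sum_iv_i\Big).$$

Unless all $\psi_i$ are equal, this is positive for some small $v$, although $f(x^*,x^*+v)\ge0$. Thus $f$ is not pseudomonotone.

**Lemma 1** ([15]; see also [20])**.** Let $\Phi:[0,1]^n\to[0,1]^n$ be nonexpansive in the $\ell_1$ norm, and given by an oracle that evaluates it at rational points to any requested number of bits. A point with $\|\Phi(\lambda)-\lambda\|\le\varepsilon$ can be found by a deterministic oracle algorithm in time polynomial in $n$ and $\log(1/\varepsilon)$.

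**Definition 3.** An instance of *Pure-Circuit* consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to assign values in $\{0,1,\perp\}$ to the nodes so that all gates are satisfied:

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Lemma 2** ([19])**.** Pure-Circuit is PPAD-complete.

We may assume that each node is an input of at most one gate. Indeed, multiple uses of a node can be fed from the leaves of a tree of PURIFY gates, and every solution of the new instance restricts to a solution of the old one.

## 3. An Algorithm for Curvature at Most 3/2 and Its Convergence Analysis

We separate the markets by means of shadow costs $\lambda\in\mathbb R^n$. In the *market game* $j$, each firm $i$ with $j\in J_i$ maximizes

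$$x_{ij}P_{ij}(S_j)-t_{ij}(x_{ij})-\lambda_ix_{ij}\qquad\text{over } [l_{ij},u_{ij}].$$

Let $x(\lambda)$ collect the equilibria of these games, which are unique by Lemma 3 below, and put $Y_i(\lambda)=\sum_jx_{ij}(\lambda)$. Let $\bar c_i$ equal $c_i$ on $(-\infty,B_i]$ and $+\infty$ elsewhere. All constraints are linear, so the Karush–Kuhn–Tucker conditions show that $x$ solves (1) if and only if

$$x=x(\lambda)\quad\text{and}\quad\lambda_i\in\partial\bar c_i(Y_i(\lambda))\ \text{ for all } i,\quad\text{for some }\lambda. \tag{2}$$

---

**Algorithm 1** Cyclic adjustment of shadow costs.

**Initialization:** Choose any $\lambda\in\mathbb R^n$ and set $k=0$.

**Step 1:** For $i=1,\dots,n$ in turn, change only $\lambda_i$ so that $\lambda_i\in\partial\bar c_i(Y_i(\lambda))$, and record $z_i=Y_i(\lambda)$.

**Step 2:** Set $x^k=x(\lambda)$ and $r_k=\|Y(\lambda)-z\|$.

**Step 3:** Stop if $r_k=0$. Otherwise increase $k$ by one and repeat from Step 1.

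---

Fix $U\ge1$ with $\sum_iu_{ij}\le U$ for all $j$.

**Assumption 1.** For some $\rho\in[1,3/2]$, every $P_{ij}$ has curvature at most $\rho$ on $[0,U]$.

By continuity, these curvatures are at least $-\kappa$ for some $\kappa\ge0$, and $|P'_{ij}|\ge\alpha$ on $[0,U]$ for some $\alpha>0$. Let $d$ be the largest number of firms in a market, and put

$$\Lambda=d(1+\kappa),\qquad A=2nmU\Lambda.$$

Algorithm 1 uses none of these constants. Assumption 1 is in force throughout Sections 3 and 4.

**Lemma 3.** Each market game has exactly one equilibrium, and it depends continuously on $\lambda$.

**Proof.** Drop the index $j$, and let $\mu_k=P_k(S)+x_kP_k'(S)$. At an equilibrium, $\mu_k-\lambda_k$ is a subgradient at $x_k$ of the restriction of $t_k$ to $[l_k,u_k]$. Hence the differences between two equilibria, for possibly different shadow costs, satisfy

$$\Delta x_k\,(\Delta\mu_k-\Delta\lambda_k)\ge0. \tag{3}$$

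Let $x,x'$ be equilibria for the same $\lambda$, with totals $S\le S'$. If $S=S'$, then $\Delta\mu_k=P_k'(S)\Delta x_k$, and (3) gives $x=x'$.

If $S<S'$, some firm has a share $s=x_k'/S'>0$ with $x_k\le sS$. In particular, $x_k<x_k'$. The function $v\mapsto P_k(v)+svP_k'(v)$ has derivative $P_k'(v)(1+s-s\rho_{P_k}(v))<0$. Therefore

$$\mu_k'<P_k(S)+sSP_k'(S)\le\mu_k,$$

which contradicts (3). Existence follows from concavity. Continuity follows from uniqueness, compactness and the closedness of the equilibrium conditions. □

The next lemma is where the value $3/2$ is needed.

**Lemma 4.** If only $\lambda_i$ changes, then in each market $j\in J_i$ the quantity $x_{ij}$ is nonincreasing and $(2/\alpha)$-Lipschitz in $\lambda_i$, and

$$\sum_{k\ne i}|\Delta x_{kj}|\le|\Delta x_{ij}|-\frac1\Lambda\max\Big\{(3-2\rho)|\Delta x_{ij}|,\ \frac{|\Delta x_{ij}|^2}{2U}\Big\}. \tag{4}$$

**Proof.** Drop the index $j$. Call two values of $\lambda_i$ *close* if, along the segment between their equilibria $x,x'$, at most one firm ever has a share $s_k=x_k/S$ above $2/3$.

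Every value is close to all values in some neighborhood of it. If $x\ne0$, this follows from continuity, since at most one share at $x$ exceeds $1/2$. If $x=0$, the shares are constant along the rest of the segment. By compactness, every bounded closed interval of values therefore has arbitrarily fine partitions in which consecutive points are close.

Consider two close values with $x\neq x'$. Integration along the segment gives

$$\Delta\mu_k=-a_k(\Delta x_k+b_k\Delta S).$$

Here $a_k\ge\alpha$ is the average of $|P_k'|$, and $b_k$ is the average of $1-s_k\rho_{P_k}$ with weight $|P_k'|$. Thus $1-\rho\le b_k\le1+\kappa$, and at most one $b_k$ is negative.

For $k\ne i$, inequality (3) gives $\Delta x_k=-\theta_kb_k\Delta S$ with $\theta_k\in[0,1]$. Consequently,

$$\Delta x_i=D\,\Delta S,\qquad D=1+\sum_{k\ne i}\theta_kb_k\in[1/2,\Lambda].$$

If $b_i<0$, then $D\ge1$. So $1+b_i/D\ge1/2$ in all cases, and (3) yields

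$$\Delta\lambda_i\,\Delta x_i\le\Delta\mu_i\,\Delta x_i\le-\tfrac\alpha2(\Delta x_i)^2.$$

This proves monotonicity and the Lipschitz bound for close values, and hence for all values.

Put $\beta=\sum_{k\ne i}(-b_k)_+$, so that $\beta\le\rho-1\le1/2$. Then

$$\sum_{k\ne i}|\Delta x_k|\le(D-1+2\beta)|\Delta S|\le|\Delta x_i|-\frac{1-2\beta}{\Lambda}|\Delta x_i|. \tag{5}$$

We have $1-2\beta\ge3-2\rho$. Also, if $s$ is the infimum of $s_i$ on the segment, then $b_k\ge1-\frac32(1-s)$ for $k\ne i$. This gives

$$1-2\beta\ge\min\{1,3s\}\ge\min\{x_i,x_i'\}/U.$$

Now sum (5) over a partition of an arbitrary interval, using the monotonicity of $x_i$. The first bound on $1-2\beta$ gives the first term in the maximum in (4). As the mesh tends to zero, the second gives $|\Delta(x_i^2)|/(2U)$, which is at least $|\Delta x_i|^2/(2U)$. □

Define

$$\chi(t)=\frac1\Lambda\max\Big\{(3-2\rho)t,\ \frac{t^2}{2mU}\Big\}.$$

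When only $\lambda_i$ changes, all $\Delta x_{ij}$ have the same sign. Summing Lemma 4 over the markets and using the Cauchy–Schwarz inequality, we obtain

$$\sum_{k\ne i}|\Delta Y_k|\le|\Delta Y_i|-\chi(|\Delta Y_i|),\qquad\|\Delta x\|\le2|\Delta Y_i|\le\frac{4m}{\alpha}|\Delta\lambda_i|. \tag{6}$$

Fix a number $G$ larger than every $\operatorname{Lip}(c_i)$ and larger than every $|P_{ij}|+|P_{ij}'|+U|P_{ij}''|+\operatorname{Lip}(t_{ij})$ on $[0,U]$. If $\lambda_i=G$, then $x_{ij}(\lambda)=l_{ij}$ for all $j$, so $Y_i(\lambda)\le B_i$.

**Lemma 5.** The inclusion in Step 1 of Algorithm 1 always has a solution.

**Proof.** Let $\hat\lambda$ be the least $\lambda_i\in[-G,G]$ with $Y_i\le B_i$. On $[\hat\lambda,G]$, the correspondence $\lambda_i-\partial c_i(Y_i)$ has a compact graph and interval values, and it is positive at $G$. If it contains a nonpositive number at $\hat\lambda$, it has a zero. Otherwise $\hat\lambda>\max\partial c_i(Y_i)>-G$. Minimality then forces $Y_i=B_i$ at $\hat\lambda$, and $\hat\lambda\in\partial\bar c_i(B_i)$. □

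**Lemma 6.** Suppose that $\lambda_i\in\partial\bar c_i(z_i)$ for all $i$, and let $r=\|Y(\lambda)-z\|$. Every equilibrium $x^*$ satisfies

$$\|x(\lambda)-x^*\|\le2\sqrt{Ar}\qquad\text{and}\qquad(3-2\rho)\|x(\lambda)-x^*\|\le2\Lambda r.$$

**Proof.** Take $\lambda^*$ as in (2), and put $z^*=Y(\lambda^*)$. Since $\partial\bar c_i$ is monotone, there are signs $\sigma_i\in\{-1,1\}$ with $\sigma_i(\lambda_i-\lambda_i^*)\ge0$ and $\sigma_i(z_i-z_i^*)\ge0$.

Move from $\lambda^*$ to $\lambda$ one coordinate at a time. Let $v_i$ be the absolute change of $Y_i$ when coordinate $i$ moves. This move lowers $\sigma_iY_i$ by $v_i$, so by (6) it lowers $\sum_k\sigma_kY_k$ by at least $\chi(v_i)$. Hence

$$\sum_i\chi(v_i)\le\sum_k\sigma_k\big(z_k^*-Y_k(\lambda)\big)\le r.$$

Also, $\|x(\lambda)-x^*\|\le2\sum_iv_i$ by (6). Both claims now follow from the definition of $\chi$, the first by the Cauchy–Schwarz inequality. □

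**Theorem 1.** Under Assumption 1, the model has a unique equilibrium $x^*$, and Algorithm 1 satisfies $\|x^k-x^*\|\le3A/\sqrt k$ for $k\ge1$. If $\rho<3/2$, then also

$$\|x^k-x^*\|\le\frac{A}{3-2\rho}\Big(1-\frac{3-2\rho}{d(1+\kappa)}\Big)^k.$$

**Proof.** Uniqueness follows from (2) and Lemma 6 with $r=0$.

After the first sweep, $\lambda_i\in\partial\bar c_i(z_i)$ holds for all $i$ at all times. The imbalances $e_i=Y_i(\lambda)-z_i$ satisfy $|e_i|\le mU$, so $r_0\le nmU$.

Consider a later sweep, and let $p_i$ be the value of $|e_i|$ just before firm $i$ is updated. If $\lambda_i$ changes, then $Y_i$ and $z_i$ move in opposite directions until they agree. Hence $|\Delta Y_i|\le p_i$. The function $t-\chi(t)$ is nondecreasing on $[0,mU]$. By (6), the update therefore changes the other imbalances by at most $p_i-\chi(p_i)$ in total. Each imbalance is reset to zero once during the sweep, so

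$$r_{k+1}\le r_k-\sum_i\chi(p_i),\qquad r_{k+1}\le\sum_i\big(p_i-\chi(p_i)\big). \tag{7}$$

Put $p=\sum_ip_i$ and $q=1-(3-2\rho)/\Lambda$. Then $r_{k+1}\le r_k-(1-q)p$ and $r_{k+1}\le qp$. Adding these with weights $q$ and $1-q$ gives $r_{k+1}\le qr_k$.

The inequalities (7) also give $r_{k+1}\le r_k-p^2/A\le r_k-r_{k+1}^2/A$. While the residuals are positive, it follows that

$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac1{A+r_{k+1}}\ge\frac1{2A}.$$

Thus $r_k\le2A/k$. Lemma 6 converts the two residual bounds into the stated estimates. □

## 4. A Two-Step Proximal Algorithm and Its Complexity Analysis

The linear rate in Theorem 1 deteriorates as $\rho$ approaches $3/2$ or as $\kappa$ grows. The second algorithm is polynomial throughout the range. Put $\tau=\alpha/(2m)$.

---

**Algorithm 2** Two-step proximal method with an $\ell_1$ fixed point solver.

For $\lambda\in[-G,G]^n$, Steps 1 and 2 define $\Phi(\lambda)$.

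**Step 1:** Solve the market games to obtain $Y(\lambda)$.

**Step 2:** For each firm, compute

$$z_i=\arg\min_{z\le B_i}\Big\{c_i(z)-\lambda_iz+\frac\tau2\big(z-Y_i(\lambda)\big)^2\Big\},\qquad\Phi_i(\lambda)=\lambda_i+\tau\big(Y_i(\lambda)-z_i\big).$$

**Step 3:** Use Lemma 1 to find an approximate fixed point $\lambda$ of $\Phi$, and return a feasible rounding of $x(\Phi(\lambda))$.

---

**Assumption 2.** The bounds $l_{ij},u_{ij},B_i$ and valid constants $U,G,\alpha$ are rational numbers given in binary. The functions $P_{ij},P_{ij}',t_{ij},c_i$ can be evaluated at a rational point to $b$ bits in time polynomial in $b$, the input size and the length of the point.

**Lemma 7.** The map $\Phi$ is nonexpansive in the $\ell_1$ norm and maps $[-G,G]^n$ into itself.

**Proof.** If only $\lambda_i$ changes, then $\tau\Delta Y_i$ has the opposite sign to $\Delta\lambda_i$ and no larger absolute value. By (6),

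$$\|\Delta\lambda+\tau\Delta Y\|=|\Delta\lambda_i|-\tau|\Delta Y_i|+\tau\sum_{k\ne i}|\Delta Y_k|\le|\Delta\lambda_i|.$$

Changing one coordinate at a time shows that $\lambda\mapsto\lambda+\tau Y(\lambda)$ is nonexpansive.

Optimality in Step 2 gives $\Phi_i(\lambda)\in\partial\bar c_i(z_i)$. Equivalently,

$$\Phi_i(\lambda)=\operatorname{Prox}_{\tau\bar c_i^*}\big(\lambda_i+\tau Y_i(\lambda)\big),$$

where $\bar c_i^*$ is the convex conjugate. Scalar proximal maps are nondecreasing and nonexpansive. Hence $\Phi$ is nonexpansive, and $\Phi_i$ is nondecreasing in $\lambda_i$.

All subgradients of $\bar c_i$ exceed $-G$, so $\Phi_i\ge-G$. For the upper bound, it suffices to take $\lambda_i=G$. If $\Phi_i>G$, then $z_i<Y_i\le B_i$, so $\Phi_i\in\partial c_i(z_i)\subset[-G,G]$, a contradiction. □

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 computes $x\in K$ with $\|x-x^*\|\le\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The same bound holds for finding an $\varepsilon$-equilibrium.

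**Proof.** We first show that $\Phi$ can be evaluated in polynomial time. In a fixed market, define for $S\in[0,U]$

$$\xi_k(S)=\arg\max_{x\in[l_k,u_k]}\Big\{(P_k(S)-\lambda_k)x+\tfrac12P_k'(S)x^2-t_k(x)\Big\}.$$

This scalar problem is $\alpha$-strongly concave, so it can be solved to $b$ bits in polynomial time. Its solution is $(G/\alpha)$-Lipschitz in $S$.

The function $\sum_k\xi_k(S)-S$ is nonnegative at $0$ and nonpositive at $U$. Bisection, stopped when a computed value is small, finds $S$ at which its absolute value is at most $\eta$. This takes time polynomial in the input size and $\log(1/\eta)$. Comparing optimality conditions shows that $\xi(S)$ is the exact market equilibrium for shadow costs that differ from $\lambda$ by at most $G\eta$ in each coordinate. By Lemma 4, it is within $4dG\eta/\alpha$ of the required equilibrium. Step 2 is another strongly convex scalar problem, whose solution satisfies $|z_i-Y_i|\le2G/\tau$.

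We may therefore apply Lemma 1, after rescaling the cube, to find $\lambda$ such that $\lambda^+=\Phi(\lambda)$ satisfies $\|\lambda^+-\lambda\|\le\zeta$. By (6), $Y$ is $(2/\tau)$-Lipschitz, so $\|Y(\lambda^+)-z\|\le3\zeta/\tau$. Since $\lambda_i^+\in\partial\bar c_i(z_i)$, Lemma 6 gives

$$\|x(\lambda^+)-x^*\|\le2\sqrt{3A\zeta/\tau}.$$

We may take $\kappa=UG/\alpha$, so $A$ has polynomial bit length. The choice $\zeta=\tau\varepsilon^2/(192A)$ makes the right side $\varepsilon/4$.

Approximate $x(\lambda^+)$ within $\varepsilon/4$ inside the bounds $l_{ij},u_{ij}$, and then lower coordinates until all capacities are respected. The last operation at most doubles the distance to $x^*$. Finally, the profits have Lipschitz constants of polynomial bit length, which gives the claim about $\varepsilon$-equilibria. □

## 5. Models with Curvature above 3/2 and Their Hardness

In this section all costs are zero. The only constraints are nonnegativity and one capacity per firm. We first describe what is needed to simulate a circuit.

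**Definition 4.** An *inverter* is a function $N(y)=(h-\Gamma(y))_+$ on $[0,5h]$, where $h>0$, $\Gamma$ is $C^1$, $\Gamma(0)=0$ and $\Gamma'\ge g$ for some $g>1$. Its $\ell$-th iterate is written $N^\ell$.

A *line* is a finite group of firms and markets with one *entry market* and up to two *output firms*, each of capacity at most $2h$. Lines are wired together by letting each output firm sell in the entry market of another line, with at most two such firms per entry market. The quantity $w$ that it sells there is an *output* of its line. The total quantity $T$ that a line receives in this way is its *input*.

**Definition 5.** Let $N$ be an inverter, and let $\omega:[0,h]\to\mathbb R$ be continuous with $\omega(0)=0<\omega(h)$. A *type* is a pair $(\ell,a)$ with $\ell\ge1$ an integer and $a\in(0,h)$ rational. A class of models *carries* $(N,\omega)$ if, for every finite set of types, it contains lines of these types with zero, one or two outputs, depending on an integer $M$, with the following property. In every wiring, each output of a line of type $(\ell,a)$ satisfies

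$$w=\omega\big(N^\ell(a+T)\big)+o(1)\qquad(M\to\infty), \tag{8}$$

uniformly over feasible profiles at which the firms of that line, and of the lines it feeds, play best responses.

**Lemma 8.** If a class carries some pair $(N,\omega)$, there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium in this class is PPAD-hard. The hard models are built from copies of finitely many lines.

**Proof.** Since $N(0)=h$ and $N(h)=0$, the function $N$ has a fixed point $y^*\in(0,h)$. Moreover,

$$N(y)\ge y^*+g(y^*-y)\ \text{ for } y\le y^*,\qquad N(y)\le\big(y^*-g(y-y^*)\big)_+\ \text{ for } y\ge y^*.$$

Thus iteration multiplies the distance from $y^*$ by at least $g$ until the orbit reaches $0$. From then on, it alternates between $0$ and $h$.

Choose rational numbers $\delta>0$ and $\hat y$ with $9\delta\le\min\{y^*,\omega(h)\}$ and $|\hat y-y^*|<\delta/2$. There is an even $L$ such that

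$$N^L=0\ \text{ on }[0,\hat y-\delta],\qquad N^L=h\ \text{ on }[\hat y+\delta,5h].$$

Given a Pure-Circuit instance, create one line for each node. For every gate, connect the line of each input node to the line of each output node. Choose the types, and read the node values from the inputs $T$, as follows. In all remaining cases the value is $\perp$.

| Node | Type | Value $0$ if | Value $1$ if |
|---|---|---|---|
| Output of NOR | $(L+1,\ \hat y-3\delta)$ | $T\ge4\delta$ | $T\le2\delta$ |
| First output of PURIFY | $(L,\ \hat y-3\delta)$ | $T\le2\delta$ | $T\ge4\delta$ |
| Second output of PURIFY | $(L,\ \hat y-7\delta)$ | $T\le6\delta$ | $T\ge8\delta$ |

Fix $M$ so that the error in (8) is below $\delta/2$. There is then an $\varepsilon>0$, independent of the circuit, such that the error is below $\delta$ at every $\varepsilon$-equilibrium. Indeed, the best response conditions in Definition 5 involve boundedly many quantities, which range over a compact set, and there are finitely many local wirings. If no such $\varepsilon$ existed, a limit of counterexamples would give exact best responses with error at least $\delta$.

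At an $\varepsilon$-equilibrium, a node of value $0$ therefore has outputs below $\delta$. A node of value $1$ has outputs above $\omega(h)-\delta\ge8\delta$. By the table, all NOR gates are satisfied, and PURIFY gates copy inputs in $\{0,1\}$. Finally, the two outputs of any line differ by less than $2\delta$. So at a PURIFY gate, either the first output node receives at least $4\delta$, or the second receives at most $6\delta$. The values thus solve the circuit, and Lemma 2 applies. □

Now let $Q$ be a price function whose curvature exceeds $3/2$ somewhere. Since $\rho_Q$ is continuous and $\rho_Q(0)=0$, there is a rational $S^\circ>0$ with $3/2<\rho_Q(S^\circ)<2$. Put

$$\mu(z,y)=Q(z+y)+zQ'(z+y),\qquad\mu^\circ=\mu(S^\circ,0).$$

**Lemma 9.** For every sufficiently small $h>0$, there is an inverter $N$ with the following property. Let $p>0$, and let a firm of capacity $S^\circ+h$ play a best response in two markets. Suppose that in the first market its price is $Q+p-\mu^\circ$ and its rivals sell $y\in[0,5h]$. Suppose that in the second its marginal revenue is $p+\eta$. Then it sells $N(y)+o(1)$ in the second market as $\eta\to0$, uniformly in $y$.

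**Proof.** At $(S^\circ,0)$ we have $\partial_z\mu=Q'\cdot(2-\rho_Q)<0$ and $\partial_y\mu=Q'\cdot(1-\rho_Q)$. The implicit function theorem gives a positive $C^1$ solution $Z(y,\eta)$ of $\mu(Z,y)=\mu^\circ+\eta$ near $(0,0)$, with

$$Z(0,0)=S^\circ,\qquad\partial_yZ(0,0)=\frac{\rho_Q(S^\circ)-1}{2-\rho_Q(S^\circ)}>1.$$

For small $h$, the function $\Gamma(y)=Z(y,0)-S^\circ$ therefore defines an inverter.

The function $\mu(\cdot,y)$ is nonincreasing on $[0,\infty)$ and strictly decreasing near $Z$, so it takes the value $\mu^\circ+\eta$ only at $Z$. Since $p+\eta>0$, the firm uses its whole capacity. Its optimality conditions then force it to sell $\min\{Z,S^\circ+h\}$ in the first market and $(S^\circ+h-Z)_+$ in the second. □

We call this firm a *responder*, and its first market an *amplifier*.

**Theorem 3.** Let $Q$ be a price function whose curvature exceeds $3/2$ at some point. Consider either of the following classes of models:

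- **(a)** all prices have the form $P_{ij}=\phi_{ij}+\psi_{ij}Q$ with $\psi_{ij}>0$;
- **(b)** prices are common, and each is concave or equal to $Q$ plus a constant.

The class contains a model with more than one equilibrium. Moreover, there is a constant $\varepsilon>0$, depending only on $Q$, such that finding an $\varepsilon$-equilibrium in the class is PPAD-hard. This holds with zero costs, only nonnegativity and capacity constraints, at most two markets per firm, at most four firms per market, and prices and capacities from a fixed finite list.

**Proof.** Fix a rational $h$ as in Lemma 9, so small that $\rho_Q<1$ on $[0,5h]$. We construct the lines of Definition 5 for each class. Every line ends in a market called the *splitter*, which supplies the two outputs.

*Construction for (a).* A line of type $(\ell,a)$ has amplifiers $1,\dots,\ell$ followed by the splitter. Amplifier $1$ is the entry market. Call $1+Q/M$ the *flat price*. The firms are as follows.

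- Responder $k$ has capacity $S^\circ+h$, price $Q+1-\mu^\circ$ in amplifier $k$, and the flat price in the next market.
- One firm has capacity $a$ and sells only in amplifier $1$, at the flat price.
- Two output firms have capacity $h$, price $Q+1-\mu(h,h)$ in the splitter, and the flat price outside the line. An unused output firm is given a private outside market.

All quantities are bounded independently of $M$, so every marginal revenue at the flat price is $1+O(1/M)$. The firm of capacity $a$ therefore sells $a$. Applying Lemma 9 repeatedly, we find that the last responder sells $y=N^\ell(a+T)+o(1)$ in the splitter.

The output firms use their whole capacities. Their sales in the splitter form an equilibrium of the duopoly on $[0,h]^2$ with exogenous supply $y$ and shadow costs $1+O(1/M)$. The curvature in this duopoly is below $1$. By Lemma 3 its equilibrium is unique, and hence continuous in $y$ and the shadow costs. When both shadow costs equal $1$, the equilibrium is symmetric. Write each firm's sales in it as $h-\omega(y)$.

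The choice of price gives $\omega(0)=0$. Since $\rho_Q<1$ on the relevant range, $\mu(h,2h)<\mu(h,h)$. Full sales are therefore not an equilibrium at $y=h$, and $\omega(h)>0$. This proves (8).

*Construction for (b).* Firm-specific flat prices are no longer available, so we imitate them with large concave markets. Put $W=S^\circ+2h$. Choose a rational $C\ge3W+1$ such that

$$|Q(y+z)+yQ'(y+z)-\mu^\circ|\le C\qquad\text{for }0\le y,z\le2W.$$

Let $\bar\ell$ be the largest length among the given types, and set

$$p_k=(\bar\ell+1-k)(C+1)\quad(0\le k\le\bar\ell),\qquad a^*=p_0+3h-3W-1>0.$$

A line of type $(\ell,a)$ has the following markets, with hub $0$ as its entry market.

| Market | Common price |
|---|---|
| Hub $k$, for $0\le k\le\ell$ | $p_k-S/M^2-(S-M)_+^3$ |
| Amplifier $k$, for $1\le k\le\ell$ | $Q(S)+p_k-\mu^\circ$ |
| Splitter | $p_0+a^*+3h-S$ |

The hub and splitter prices are concave price functions. The firms are as follows.

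- Responder $k$ has capacity $S^\circ+h$ and sells in amplifier $k$ and hub $k$.
- *Carrier* $k$, for $0\le k\le\ell$, has capacity $M+a_k$. Here $a_0=a$, $a_\ell=a^*$, and $a_k=0$ otherwise. It sells in hub $k$ and in a *downstream market*, which is amplifier $k+1$ if $k<\ell$ and the splitter if $k=\ell$.
- Two output firms of capacity $h$ sell in the splitter and outside the line. An unused one is given a private market with the price of hub $0$.

Consider hub $k$. Let its carrier sell $x$ there and $y$ downstream. Let $T_k\le W$ be the total sold in the hub by the other firms, and put $s=(x+T_k-M)_+$. We claim that

$$\text{every other firm in hub } k \text{ has marginal revenue } p_k+O(1/M), \tag{9}$$

$$y=a_k+T_k+O(M^{-1/2}). \tag{10}$$

If $s>0$, then $x>M-W>0$, so the carrier's marginal revenue in the hub is nonnegative. This gives $3(M-W)s^2\le p_k$. In all cases, therefore, $s=O(M^{-1/2})$. The hub price is then $p_k+O(1/M)$ and its derivative is $O(1/M)$, which proves (9).

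Let $\nu$ be the carrier's marginal revenue downstream. We have

$$y>a_k\ \Longrightarrow\ \nu\le p_k-1,\qquad\qquad y\le a_k+W\ \Longrightarrow\ \nu\ge1. \tag{11}$$

Indeed, in an amplifier we always have $\nu\le Q(0)+p_{k+1}-\mu^\circ\le p_k-1$, and $\nu\ge p_{k+1}-C\ge1$ when $y\le2W$. In the splitter, if the output firms sell $z_1,z_2\le h$, then

$$\nu=3W+1-2(y-a^*)-z_1-z_2.$$

This gives (11), because $3W+1\le p_\ell-1$ and $2h\le W$.

Suppose that $y>a_k+T_k$. The capacity constraint gives $x+T_k<M$, so the carrier's marginal revenue in the hub is at least $p_k-2/M>\nu$. It would gain by moving sales to the hub, a contradiction. Hence $y\le a_k+T_k$. By (11), $\nu>0$, so the capacity binds. Therefore

$$y=M+a_k-x\ge a_k+T_k-s,$$

which proves (10).

By (9), (10) and Lemma 9, the last carrier sells $a^*+\sigma+o(1)$ in the splitter, where $\sigma=N^\ell(a+T)$. The output firms have outside marginal revenues $p_0+O(1/M)$, by (9) or by direct computation in a private market. They use their whole capacities. In the limit, output firm $i$ compares $p_0$ with its marginal revenue

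$$p_0+3h-\sigma-z_1-z_2-z_i$$

in the splitter. The unique equilibrium of this affine duopoly is $z_1=z_2=h-\sigma/3$. By continuity, (8) holds with $\omega(\sigma)=\sigma/3$.

*Hardness.* Lemma 8 now applies to both classes. All capacities are rational. The finitely many additive price constants can be rounded to rationals at the cost of halving $\varepsilon$.

*Multiple equilibria.* Take two lines of the NOR type from Lemma 8, and let one output of each feed the other. Temporarily restrict the connected output of line 1 to $w\le2\delta$, and take an equilibrium of this restricted concave game.

The derivation of (8) for line 2 does not use the optimality of the restricted firm. Hence, for large $M$, the output of line 2 exceeds $8\delta$. Consequently $N^{L+1}(a+T)=0$ in line 1.

Suppose that the restriction binds. The restricted firm then sells at most $h-2\delta$ in its splitter, and the other output firm sells at most $h$. In both constructions, its marginal revenue there is strictly decreasing in these two quantities. At $(h,h)$ it equals the outside marginal revenue up to $o(1)$. For large $M$, the firm would therefore gain by moving sales back to the splitter, a contradiction.

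The restriction is thus slack, and by concavity the profile is an equilibrium of the unrestricted model. Its two connected outputs are below $2\delta$ and above $8\delta$, respectively. Interchanging the two lines gives a different equilibrium. □

**Remark 2.** In the hard models, $f(x,\cdot)$ is smooth and convex on $K$. The expression $f(x,z)-f(x,y)-f(y,z)$ is a sum of mixed second differences of the profits. Since degrees are bounded and the data come from a finite list, $f$ satisfies the Lipschitz-type condition of [3–5] on $K$, with constants independent of the size of the model. The difficulty is therefore not caused by large or unknown constants.

**Remark 3.** Case (b) cannot be restricted to convex prices by any choice of gadgets that relies on nonmonotonicity. If all prices are common and convex with concave revenue, the revenue game is socially concave in the sense of [21], and the associated variational inequality is monotone.

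## 6. Applications to Isoelastic Markets and Trading Post Games

### 6.1. Firm-Specific Isoelastic Prices

The prices $\phi_i-\psi_iS$ of [5] are the case $Q(S)=-S$ of the family in Theorem 3(a). Theorems 1–3 classify all families of this kind.

**Corollary 1.** Let $Q$ be a price function. All models with prices $\phi_{ij}+\psi_{ij}Q$, $\psi_{ij}>0$, have a unique equilibrium if and only if $\sup\rho_Q\le3/2$. In that case they can be solved in polynomial time under Assumption 2. Otherwise they are PPAD-hard at a fixed accuracy.

For example, $Q(S)=(1+S)^{-1/e}$ describes a demand of constant elasticity $e\ge1$ with one unit of exogenous supply. Its curvature is $(1+1/e)S/(1+S)$. These models are therefore tractable for $e\ge2$ and PPAD-hard for $1\le e<2$.

### 6.2. Trading Post Games

In the trading post game with linear utilities [22,23], player $i$ divides at most a budget $B_i$ into bids $x_{ij}$ on the goods for which it has a positive value $\psi_{ij}$. Its payoff is

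$$\sum_j\psi_{ij}\frac{x_{ij}}{S_j},$$

with $0/0=0$. This is the Nash–Cournot model with the singular prices $\psi_{ij}/S$. Theorem 3 does not apply directly, since no intercepts are available.

**Theorem 4.** There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of such a trading post game is PPAD-hard. This holds with values and budgets from a fixed finite list, at most three goods per player and at most five players per good.

**Proof.** We first place a reserve bid of $1$ on every good, so that the prices are $\psi_{ij}/(1+S)$. We show that these models carry $N(y)=(1-2y)_+$ and $\omega(y)=y$, with $h=1$.

A line of type $(\ell,a)$ has $\ell$ stages. Each stage has a *large good*, and a *leader* with budget $M^2$ and value $M^4$ for that good. The first large good is the entry market, and a player with budget $a$ values only this good, at $1$.

Each stage except the last has one *wire*, leading to the next stage. The last stage has one wire for each output. A wire consists of a *small good* and a *follower* with budget $2$. The leader values the small good at $M^2/2$. The follower values it at $M$, and values the next large good at $M^2$.

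If $\Sigma$ is the total bid on a good, including the reserve, a player with value $\psi$ and bid $x$ has marginal revenue $\psi(\Sigma-x)/\Sigma^2$. In a given stage, let $y\le5$ be the total bid of the other players on the large good. Let $z\le2$ be a follower's bid on its small good.

For large $M$, the leader's marginal revenue on the large good is at least $M^4/(M^2+6)^2\ge1/2$. So it spends its whole budget, with a multiplier $\lambda\ge1/2$. On a small good its marginal revenue is $M^2(1+z)/(2\Sigma^2)$, so its bid there is $O(M)$. It therefore bids $M^2-O(M)$ on the large good. It follows that

$$\lambda=1+y+O(1/M),$$

and that every follower has marginal revenue $1+O(1/M)$ on a large good.

If the leader bid zero on a small good, its marginal revenue there would be at least $M^2/6>\lambda$. Its bid is thus positive, and $\Sigma=M\sqrt{(1+z)/(2\lambda)}$. The follower's marginal revenue on the small good is then

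$$\frac{M(\Sigma-z)}{\Sigma^2}=\sqrt{\frac{2(1+y)}{1+z}}+O(1/M).$$

The follower spends its whole budget and compares this quantity with $1+O(1/M)$. Hence $z=\min\{2,1+2y\}+o(1)$, and it bids $2-z=N(y)+o(1)$ on the next large good. This proves (8). Fix $M$ large enough for Lemma 8 and for the estimates below.

Now replace each reserve bid by a new player with budget $1$, who values only that good, at $1$. The resulting game has an equilibrium, since any equilibrium with reserves extends to one in which the new players bid $1$.

Consider an $\varepsilon'$-equilibrium of this game, with $\varepsilon'\le1$. Each leader holds at least half of each of its goods. Otherwise, since its rivals bid at most $6$, adding $100$ to its bid would gain more than $M^2/5$. It can take this amount from unspent budget or from another bid of at least $M^2/4$, at a loss bounded independently of $M$.

Suppose that a new player bids $s$ against a total $R$. Then $R\ge s$ and $0<R\le M^2+5$. Raising its bid to $1$ would gain

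$$\frac{R(1-s)}{(1+R)(s+R)}\ge\frac{1-s}{2(M^2+6)}.$$

Thus $1-s\le2(M^2+6)\varepsilon'$. As $M$ is fixed, the original players are at an $O(\varepsilon')$-equilibrium of the game with reserves. A sufficiently small constant $\varepsilon'$ completes the reduction. □

## 7. Conclusions

For multimarket Nash–Cournot models with smooth decreasing prices, concave revenues and convex costs, the bound $3/2$ on curvature gives uniqueness and a convergent method without stepsizes. With efficiently computable data, it also gives polynomial complexity. Pseudomonotonicity is not needed. The class of admissible prices cannot be enlarged: adding any one further price function, together with its shifts by constants, destroys uniqueness and makes the problem PPAD-hard.

We have not determined the boundary for common prices when curvature is also bounded below by a prescribed constant. The hubs in Theorem 3(b) are strongly concave, and it remains open how much concavity hardness requires.
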